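# Greedy Low-Rank Gradient Compression with Adam: A Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-rank gradient compression reduces the communication cost of distributed learning and is often paired with Adam. The GreedyLore algorithm of Chen et al. has an Adam-type guarantee that places no restriction on the second-moment parameter $\beta_2$. Its proof, however, treats a variant in which all entries share one nonincreasing step size. We determine how far this guarantee extends to coordinatewise Adam. First, for every $\beta_1\le\beta_2<1$, GreedyLore can drive a smooth convex objective to infinity with exact gradients and arbitrarily small learning rates. For $(\beta_1,\beta_2)=(0.9,0.95)$ and refresh period $\tau=200$, matrices with $m=64$ rows suffice. Second, if gradient entries may carry an arbitrarily small relative error, the boundary between convergence and divergence is
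$$1-\beta_2\asymp\max\{(m\tau^3)^{-1/2},\,(m\tau^2)^{-2/3}\},$$
with constants depending only on $\beta_1$. Below the boundary, we prove an $\mathcal O(1/T)$ rate for every choice of projections. The restriction disappears if the singular basis is replaced by the coordinate basis.

## I. Introduction

Large neural networks are trained on many nodes, and exchanging gradients takes a substantial share of the training time. The parameters of a layer form a matrix, which leads to the problem
$$\min_{X\in\mathbb R^{m\times n}} f(X):=\frac1N\sum_{i=1}^N f_i(X),\qquad m\le n,$$
where node $i$ has access only to $f_i$.

### A. Low-Rank Compression with Adam

Low-rank methods [3], [4] project the gradient onto an $r$-dimensional subspace. GreedyLore [1] communicates a full matrix once every $\tau$ iterations and computes its singular value decomposition (SVD). In between, it selects $r$ of the stored singular vectors using a Gaussian sketch. The discarded part is kept in an error buffer and delivered later. The reconstructed gradient goes to an optimizer such as Adam [2].

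### B. Limitations in Existing Literature

Theorem 2 of [1] states a convergence bound for Adam with no condition on $\beta_2$. The proof in [1, Appendix A] replaces the second moment $V_t$ by $\widetilde V_t=\max\{\widetilde V_{t-1},\|V_t\|_{\max}\}$. This step size is **monotone and common to all entries**. Under it, a delayed gradient receives nearly the weight it would have received on time.

Coordinatewise Adam has neither property. It can fail under large gradient noise [12]–[14], but those results do not show whether compression can cause a failure when the gradients are accurate.

> **(Question)** For which $\beta_2$ does GreedyLore with coordinatewise Adam converge when the gradients are accurate enough for uncompressed Adam to converge?

### C. Main Challenges

**C1. No gradient is lost.** The buffer is emptied in every period. Any ascent must come from the weights that Adam assigns to different delivery times.

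**C2. The algorithm chooses the subspaces.** A counterexample must handle the random selection and the effect of the buffer on later SVDs.

**C3. The worst case is intermittent.** A fixed subspace gives divergence at $1-\beta_2\asymp 1/(\tau m^{1/4})$, which is far from the boundary. The extremal example disturbs different coordinates in turn. The upper bound must therefore allow second moments that change by large factors within one period.

### D. Contributions

Define
$$\theta_\star(m,\tau):=\max\{(m\tau^3)^{-1/2},\,(m\tau^2)^{-2/3}\}.$$
The first term is the larger one when $\tau\le m$.

- We construct convex problems on which GreedyLore with Adam diverges under exact gradients, for any rank $1\le r\le m-1$ (Theorem 1).
- We prove divergence whenever $1-\beta_2\ge C\theta_\star$ and $m\ge C$, under arbitrarily small entrywise relative errors. Here $C$ depends only on $\beta_1$ (Theorem 2).
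- We prove convergence whenever $1-\beta_2\le10^{-6}\theta_\star$, even under relative errors of one half. For coordinate projections, no such condition is needed (Theorem 3).

**Table I.** Adam-type results for GreedyLore's error feedback. Our results assume $\beta_1\le\beta_2$. The divergence results assume $\tau\ge3$ and large $m,n$.

| Result | Normalization | Projections | Gradients | $1-\beta_2$ | Outcome |
|---|---|---|---|---|---|
| [1, Thm. 2] | common, monotone | GreedyLore | stochastic | any | converges |
| Theorem 1 | Adam | GreedyLore | exact | $\gtrsim1/(\tau m^{1/4})$ | can diverge |
| Theorem 2 | Adam | GreedyLore | any relative error $\rho>0$ | $\gtrsim\theta_\star$ | can diverge |
| Theorem 3 | Adam | arbitrary | relative error $\le1/2$ | $\lesssim\theta_\star$ | converges |
| Theorem 3 | Adam | coordinate | relative error $\le1/2$ | any | converges |

## II. Related Works

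### A. Error Feedback and Low-Rank Compression

Error feedback [5], [6] has convergence guarantees with AMSGrad [7], whose step sizes are monotone. Tang et al. [8, Sec. 4.2] argue that compression errors do not cancel in Adam's second moment. Modoranu et al. [9, App. F] observe that a lazily updated subspace accumulates errors and releases them at once. Our results turn these observations into a counterexample and a threshold.

The counterexamples for GaLore [10] and PowerSGD [11] use large noise to dictate the subspace, so that the true gradient is never delivered. We borrow the idea of dictating the subspace. In our examples the whole gradient is delivered, and the objective still increases.

### B. Convergence of Adam

Reddi et al. [12] show that Adam underweights rare large gradients. Heilman and Mohanty [13] show that the zero-mean sequence $(2,-1,-1,\dots)$ produces a nonzero drift for all $\beta_1,\beta_2$. Section V-A uses this scalar mechanism, but the compressor creates the oscillation from a constant gradient.

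Zhang et al. [14] establish a phase transition in $\beta_2$ governed by minibatch sampling. Toint [15] gives a deterministic example for a fixed step size, whereas each of our instances defeats all small step sizes. Embedding a constant gradient in a Huber-type function is a standard device; see, for example, [16]. To our knowledge, no earlier work gives matching conditions on $\beta_2$ for Adam with error feedback.

## III. Preliminary

**Notation.** Throughout, $0\le\beta_1\le\beta_2<1$ and $\epsilon>0$. We write
$$\theta=1-\beta_2,\qquad h=\theta\tau,\qquad \Phi=\sqrt{h\tau}\,\min\{\sqrt{hm},\,hm\}.$$
Since $\Phi=\min\{\theta(m\tau^3)^{1/2},\,[\theta(m\tau^2)^{2/3}]^{3/2}\}$, for $c\le1\le C$ we have
$$\theta\le c\theta_\star\Rightarrow\Phi\le c,\qquad \theta\ge C\theta_\star\Rightarrow\Phi\ge C.\tag{1}$$
The norm $\|\cdot\|$ is Euclidean or Frobenius. Absolute values and inequalities between matrices are entrywise. The periods are $I_k=\{k\tau+1,\dots,(k+1)\tau\}$ for $k\ge0$, and $I_{-1}=\{0\}$.

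**GreedyLore.** All nodes use the same projection, so only averages over nodes affect the iterates. Let $H_t$ be the averaged oracle output. With $E_{-1}=0$, the compressor is
$$G_t=H_t+E_{t-1},\qquad \hat G_t=\Pi_tG_t,\qquad E_t=G_t-\hat G_t.\tag{2}$$
If $\tau\mid t$, then $\Pi_t=I$, and $U=[u_1,\dots,u_m]$ is replaced by a full left singular basis of $G_t$. We call this step a *refresh*. Otherwise, $\Pi_t$ projects onto the $r$ columns of $U$ with the largest scores $|u_j^\top G_t\xi_j|$, where the $\xi_j\sim\mathcal N(0,I_n)$ are fresh and independent.

**Adam optimizer.** With $M_{-1}=V_{-1}=0$ and entrywise operations,
$$\begin{aligned}&M_t=\beta_1M_{t-1}+(1-\beta_1)\hat G_t,\qquad V_t=\beta_2V_{t-1}+\theta\hat G_t^2,\\ &\Gamma_t=1/(\sqrt{V_t}+\epsilon),\qquad D_t=\Gamma_t\odot M_t,\qquad X_{t+1}=X_t-\gamma_tD_t.\end{aligned}\tag{3}$$
This is the update defined in the main text of [1]. If $\theta\le1/2$, then
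$$\Gamma_{t+1}\le\beta_2^{-1/2}\Gamma_t\le(1+\theta)\Gamma_t.\tag{4}$$

**Assumption 1.** The function $f$ is $L$-smooth, $\|\nabla f\|\le B$, and $\Delta_0:=f(X_0)-\inf f<\infty$.

**Assumption 2 (accuracy $\rho$).** For all $t$, $|H_t-\nabla f(X_t)|\le\rho\,|\nabla f(X_t)|$.

The errors may depend on $t$. The case $\rho=0$ means exact gradients, and for $\rho<1$ every entry has the correct sign.

> **Lemma 1.** Let the $\Pi_t$ be any orthogonal projections with $\Pi_t=I$ for $\tau\mid t$.
>
> (a) For $t\in I_k$, we have $\|E_t\|^2+\sum_{s\in I_k,s\le t}\|\hat G_s\|^2\le\big(\sum_{s\in I_k,s\le t}\|H_s\|\big)^2$.
>
> (b) We have $|D_t|\le\theta^{-1/2}$. Any two sequences fed to (3) satisfy $\|D_t-D_t'\|^2\le4\epsilon^{-2}\sum_{s\le t}\beta_2^{t-s}\|\hat G_s-\hat G'_s\|^2$.

*Proof.* (a) The buffer is zero when a period begins, and $\|\hat G_t\|^2+\|E_t\|^2=\|H_t+E_{t-1}\|^2$. Hence the square root of the left side grows by at most $\|H_t\|$ at step $t$.

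(b) Jensen's inequality and $\beta_1\le\beta_2$ give $M_t^2\le V_t/\theta$. This proves the first claim, and also
$$|D_t-D_t'|\le\epsilon^{-1}\big(|M_t-M_t'|+\theta^{-1/2}|\sqrt{V_t}-\sqrt{V'_t}|\big).$$
Both terms in parentheses are at most $(\sum_s\beta_2^{t-s}|\hat G_s-\hat G_s'|^2)^{1/2}$, by Jensen's inequality and the triangle inequality, respectively. ∎

## IV. Basic Divergence Framework

**Definition 1.** An instance satisfying Assumption 1 is *divergent* if $f$ is convex, has a minimizer, and has the following property. For every SVD routine, $p\in(0,1)$ and $\bar\gamma>0$, there is a half-space of initial points such that every schedule $\bar\gamma\ge\gamma_0\ge\gamma_1\ge\dots>0$ gives, with probability at least $1-p$,
$$\|\nabla f(X_t)\|=B\quad\text{and}\quad f(X_t)-\min f\ge\sum_{s<t}\gamma_s\qquad\text{for all }t.$$

Once the projections are given, (2) and (3) process each input column separately. We first make one column move uphill under prescribed projections. We then add columns that make GreedyLore choose those projections.

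A *schedule* is a sequence of orthogonal projections $\Pi_t^*$ whose period $P$ is a multiple of $\tau$. It equals $I$ when $\tau\mid t$ and has rank $r$ otherwise. Feed a constant $g\in\mathbb R^m$ to (2) with these projections. The compressed vectors $x_t^*$ are $P$-periodic for $t\ge1$, so Adam's directions approach a periodic sequence $D_t^*$.

**Definition 2.** The pair $(g,\Pi^*)$ is *uphill* if $\sum_{t=1}^P\langle g,D_t^*\rangle<0$.

**Definition 3.** The pair is *$\rho$-realizable* if, for each $\delta\in(0,1)$, there are matrices $Y$ and $Y_t$ with $|Y_t-Y|\le\rho|Y|$ and the following property. Run GreedyLore's compressor on $H_t=[Y_t,g]$, with any valid singular bases. For each $k\ge0$, conditionally on the history through time $k\tau$, we have $\max_{t\in I_k}\|\Pi_t-\Pi_t^*\|\le\delta$ with probability at least $1-\delta$.

> **Proposition 1.** An uphill, $\rho$-realizable pair yields a divergent instance of accuracy $\rho$, for every $L>0$, every $N$ and all sufficiently large $n$.

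*Proof.* Let $x_t$ and $d_t$ be the compressed vector and the Adam direction in the column $g$. Let $-\mu_0<0$ be the mean of $\langle g,D_t^*\rangle$ over a cycle. The constants $C$ below do not depend on $\delta$.

The vector $x_t$ is a polynomial in the projections of the current period. Thus $\|x_t-x_t^*\|\le C\delta$ in periods where the event in Definition 3 holds, and $\|x_t-x_t^*\|\le C$ always. By the strong law for bounded martingale differences, the other periods almost surely have upper density at most $\delta$. Lemma 1(b) and Cauchy–Schwarz give
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\langle g,d_t\rangle\le-\mu_0+C\sqrt\delta .$$
Fix $\delta$ so that the right side is at most $-\mu_0/2$.

Now take $n_1$ copies of $g$, and set
$$\bar H_t=[\sqrt{n_1}\,Y_t,\ g\mathbf 1_{n_1}^\top],\qquad \bar H=[\sqrt{n_1}\,Y,\ g\mathbf 1_{n_1}^\top].$$
We have $\bar H_t=\sqrt{n_1}[Y_t,g]O$ for a fixed $O$ with orthonormal rows. This changes neither the valid left singular bases nor the law of the selection. So the bound above persists for the input $\bar H_t$. Since $|D_t|\le\theta^{-1/2}$, almost surely
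$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\langle\bar H,D_t\rangle\le\sqrt{n_1/\theta}\,\sum_{i,j}|Y_{ij}|-\frac{n_1\mu_0}{2}\le-2$$
for large $n_1$. Hence there is $C_p\ge0$ such that, with probability at least $1-p$, all partial sums of $\langle\bar H,D_t\rangle+1$ are at most $C_p$. On this event, Abel summation gives
$$\sum_{s<t}\gamma_s\big(\langle\bar H,D_s\rangle+1\big)\le\bar\gamma C_p\qquad\text{for all }t.\tag{5}$$

Put $B=\|\bar H\|$ and $s_0=B^2/L$. Let $\psi(s)=s^2/(2s_0)$ for $|s|\le s_0$, and $\psi(s)=|s|-s_0/2$ otherwise. Give every node the function $f(X)=\psi(\langle\bar H,X\rangle)$ and the oracle $H_t=\psi'(\langle\bar H,X_t\rangle)\bar H_t$. Then $f$ is convex, $\min f=0$, and Assumptions 1 and 2 hold.

Suppose $\langle\bar H,X_0\rangle\ge s_0+\bar\gamma C_p$. By (5) and induction, $H_t=\bar H_t$ and $\langle\bar H,X_t\rangle\ge s_0+\sum_{s<t}\gamma_s$ for all $t$. The instance is therefore divergent. ∎

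## V. Hard Instance Development

Throughout this section, $\tau\ge3$.

### A. A fixed subspace with exact gradients

A direction that is never selected reaches Adam in one burst at each refresh. To measure how much this burst is underweighted, define for $0\le t<\tau$
$$\pi_t=\frac{(1-\beta_1)\beta_1^t}{1-\beta_1^\tau},\qquad\kappa_t=\frac{\theta\beta_2^t}{1-\beta_2^\tau},\qquad\varphi_t=\big(1+\tau(\tau-2)\kappa_t\big)^{-1/2},$$
and put $b=1-\tau\sum_t\pi_t\varphi_t\big/\sum_t\varphi_t$. The next lemma is proved in Appendix B.

> **Lemma 2.** We have $1>b\ge(1-\beta_1)^2\min\{1,h\}/25$. For $(\beta_1,\beta_2,\tau)=(0.9,0.95,200)$, we have $b>0.82$.

> **Proposition 2.** If $b^2\sqrt{m-1}>(4-b)(4-3b)$, there is an uphill, $0$-realizable pair for every $1\le r\le m-1$.

*Proof.* Let $a=\sqrt{m-1}$ and $\eta=b/2$, and set
$$v=(a,1,\dots,1)^\top,\qquad g=((2-\eta)a,\eta,\dots,\eta)^\top.$$
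Then $g-v=(1-\eta)(a,-1,\dots,-1)^\top$ is orthogonal to $v$. Choose a rank-$r$ orthogonal projection $Q$ with $Qv=0$ and $Q(g-v)=g-v$. Let $\Pi^*_t=Q$ between refreshes. Then $x_t^*=g-v+\tau v\,\mathbb 1\{\tau\mid t\}$.

*The pair is uphill.* Let $t=0,\dots,\tau-1$ count the steps since a refresh. In the last $m-1$ coordinates, the periodic moments are
$$M_t=\tau\pi_t-(1-\eta),\qquad V_t=(1-\eta)^2+\tau(\tau-2+2\eta)\kappa_t.$$
In the first coordinate, the first moment is $a(\tau\pi_t+1-\eta)$ and the second is at least $a^2V_t$.

Put $Z=\sum_tV_t^{-1/2}$. The ratio $V_t^{-1/2}/\varphi_t$ is nondecreasing in $t$, and $\pi_t$ is nonincreasing. Chebyshev's sum inequality with weights $\varphi_t$ gives $\tau\sum_t\pi_tV_t^{-1/2}\le(1-b)Z$. For $\epsilon=0$, it follows that
$$\sum_t\langle g,D_t^*\rangle\le(2-\eta)(2-\eta-b)aZ+a^2\eta(\eta-b)Z=\frac{aZ}4\big[(4-b)(4-3b)-ab^2\big]<0.$$
Multiplying $g$ by $R$ has the same effect on $D_t^*$ as dividing $\epsilon$ by $R$. By continuity, a large multiple of $g$ is uphill for the given $\epsilon$. We rename this multiple $g$.

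*The pair is realizable.* For $\Lambda>\tau\|g\|$, let
$$Y_t=Y=\big(\Lambda^2Q+\|g\|^2(I-Q)-gg^\top\big)^{1/2}.$$
The input $H=[Y,g]$ satisfies $HH^\top=\Lambda^2Q+\|g\|^2(I-Q)$. At time $0$, the first $r$ columns of $U$ therefore span the range of $Q$.

Suppose this holds during some period. Whatever the selections are, $G_t=U\,\mathrm{diag}(c_j)U^\top H$ with integers $1\le c_j\le\tau$, up to and including the next refresh. Hence $U^\top G_tG_t^\top U$ is diagonal. Its first $r$ entries are at least $\Lambda^2$, and the others are at most $\tau^2\|g\|^2$. The property therefore survives the refresh.

These diagonal entries are also the variances of the Gaussian variables $u_j^\top G_t\xi_j$. As $\Lambda\to\infty$, the probability of selecting $Q$ throughout a period tends to one, uniformly in the history. ∎

### B. A rotating subspace

Two changes strengthen this example. First, we delay two directions whose bursts cancel on the small coordinates. These coordinates then see large accumulated errors with a small second moment. Second, we disturb one block of coordinates at a time, and return to it after Adam has partly forgotten the disturbance.

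Let $c_1=(1-\beta_1)/2304$ and assume $h\le c_1$. Set
$$K=\lceil1/h\rceil,\quad P=K\tau,\quad\ell=\lceil\tau/2\rceil,\quad\lambda=\frac{\ell}{\tau-\ell}\in[1,2],\quad\alpha=\frac\epsilon{\sqrt h},\quad\eta=\frac{c_1\epsilon\sqrt h}8.$$
Define a $P$-periodic sequence with mean zero by
$$s_t=\begin{cases}\alpha,&1\le t\le\ell,\\-\lambda\alpha,&\ell<t\le\tau,\\0,&\tau<t\le P.\end{cases}$$

> **Lemma 3.** For the scalar input $s_t-\eta$, Adam's periodic directions satisfy $\sum_{t=1}^PD_t^*\ge c_1\tau/(2\sqrt h)$.

The input has negative mean, so this drift points uphill. The proof is in Appendix B. We now generate this input by orthogonal projections.

> **Proposition 3.** Suppose $m\ge12$, $3\le r\le m-2$, $h\le c_1$ and $\Phi>13824/c_1^2$. There is an uphill pair with $g\perp\mathbf 1_m$ whose schedule has the following form. In each period, it selects columns of one orthogonal matrix $U^*$. The first column of $U^*$ is $o=\mathbf 1_m/\sqrt m$, and it is always selected.

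*Proof.* Let $K'=\min\{K,\lfloor m/4\rfloor\}$ and $q=2\lfloor m/(4K')\rfloor$, so that $m/4\le K'q\le m/2$. Choose the following unit vectors, all with zero sum and with disjoint supports:

- $w_0$, with two nonzero entries $\pm1/\sqrt2$;
- two further such vectors, spanning a plane $\mathcal D$;
- $w_1,\dots,w_{K'}$, each with $q$ nonzero entries $\pm1/\sqrt q$.

Put $w_k=0$ for $K'<k\le K$. With $\omega=\alpha\sqrt q$ and $\zeta=\eta\sqrt q\le\omega$, define
$$g=12\omega w_0-\zeta\sum_{k=1}^{K}w_k.$$

*The basis.* For the $k$-th period of the cycle, $1\le k\le K$, let
$$a_1=3\omega w_0-\omega w_k+d_1,\qquad a_2=3\omega w_0+(1+\lambda)\omega w_k+d_2,\qquad a_3=g-a_1-a_2,$$
where $d_1,d_2\in\mathcal D$ satisfy
$$\begin{aligned}\|d_1\|^2&=27\omega^2-\omega(\omega-\zeta)\|w_k\|^2,\\ \|d_2\|^2&=27\omega^2-(1+\lambda)\omega\big((1+\lambda)\omega+\zeta\big)\|w_k\|^2,\\ \langle d_1,d_2\rangle&=-9\omega^2+(1+\lambda)\omega^2\|w_k\|^2.\end{aligned}$$
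This Gram matrix has diagonal entries at least $15\omega^2$ and off-diagonal entries at most $9\omega^2$ in absolute value. It is positive definite, so $d_1,d_2$ exist.

The three equations say that $\|a_j\|^2=\langle a_j,g\rangle$ for $j=1,2$, and that $\langle a_1,a_2\rangle=0$. Thus $o,a_1,a_2,a_3$ are nonzero and mutually orthogonal. Normalize them and complete them to a basis $U^*$. The remaining columns are orthogonal to $g$.

*The selection.* At local times $1\le t<\tau$, always select $o$ and $a_3$. Never select $a_1$, and select $a_2$ exactly when $t\le\ell$. Fill the other slots with remaining columns, which is possible because $3\le r\le m-2$. The buffer is $ta_1+(t-\ell)_+a_2$, so
$$x_t^*=\begin{cases}g-a_1,&t\le\ell,\\ g-a_1-a_2,&\ell<t<\tau,\\ g-a_1-a_2+\tau a_1+(\tau-\ell)a_2,&t=\tau.\end{cases}$$

*Ascent.* The $w_k$-component of $\tau a_1+(\tau-\ell)a_2$ vanishes. Hence each coordinate in the supports of $w_1,\dots,w_{K'}$ receives a time shift of $\pm(s_t-\eta)$, and its entry of $g$ is $\mp\eta$. Adam is odd in its input. By Lemma 3, these coordinates contribute at most $-K'q\,c_1^2\epsilon\tau/16$ to $\sum_t\langle g,D_t^*\rangle$.

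*Descent.* The only other nonzero entries of $g$ lie in the support of $w_0$. The $w_0$-component of $x_t^*$ is positive, has mean $12\omega$, and is at least $3\omega\tau$ at every refresh. In both coordinates, the periodic second moment therefore satisfies
$$V_t\ge\frac{\theta\beta_2^\tau}{1-\beta_2^\tau}\cdot\frac{9\omega^2\tau^2}2\ge\frac{9(1-h)}{2}\,\omega^2\tau\ge4\omega^2\tau.$$
The first moments have constant sign. So the two coordinates together contribute at most
$$\frac{(12\omega)^2P}{2\omega\sqrt\tau}\le144\,\epsilon\sqrt{q\tau}\,h^{-3/2}.$$

The pair is thus uphill if $K'\sqrt{q\tau}\,h^{3/2}>2304/c_1^2$. Since $K'q\ge m/4$ and $K'\ge\min\{1/h,m/8\}$, the left side is at least $\Phi/6$. ∎

### C. Steering the semi-lazy SVD

> **Proposition 4.** The pair in Proposition 3 is $\rho$-realizable for every $\rho>0$.

*Proof.* Let $\Lambda\to\infty$, with all other parameters fixed. At a refresh, put
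$$Z_t=\Lambda^2U^*\mathrm{diag}(0,m-1,m-2,\dots,1),$$
where $U^*$ is the basis prescribed for the coming period. At other times, put $Z_t=\Lambda U^*\mathrm{diag}(\mathbb 1\{j\in\mathcal J_t\setminus\{1\}\})$, where $\mathcal J_t$ is the prescribed index set. Define
$$Y=\Lambda^3\mathbf 1_m\mathbf 1_{2m}^\top,\qquad Y_t=Y+[Z_t,-Z_t].$$
The entrywise relative error is at most $m/\Lambda$, which is at most $\rho$ for large $\Lambda$.

*The bases.* Let $\mathcal V$ be the space of matrices $[Z,-Z,z]$, with $Z\in\mathbb R^{m\times m}$ and $z\in\mathbb R^m$, whose columns are orthogonal to $o$. Each input is $[Y,0]$ plus an element of $\mathcal V$. Also, $[Y,0]R^\top=0$ for all $R\in\mathcal V$.

Suppose the current basis has $u_1=\pm o$. Then every projection preserves $\mathcal V$, and it either fixes or annihilates $[Y,0]$. Regardless of the selections, the matrix at the next refresh is
$$G_t=c[Y,0]+R,\qquad1\le c\le\tau,\quad R\in\mathcal V,\quad R=[Z_t,-Z_t,0]+\mathcal O(\Lambda).$$
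The same form holds at $t=0$. Consequently,
$$G_tG_t^\top=2c^2m^2\Lambda^6oo^\top+RR^\top,\qquad RR^\top=2Z_tZ_t^\top+\mathcal O(\Lambda^3),\qquad R^\top o=0.$$
The new basis again has $u_1=\pm o$, which closes the induction. On $o^\perp$, the eigenvalues of $2Z_tZ_t^\top$ are separated by at least $\Lambda^4$. Perturbation of simple eigenvectors gives $u_j=\pm u_j^*+\mathcal O(1/\Lambda)$ for all $j$, uniformly in the history.

*The selections.* Between refreshes, $\|u_j^\top H_t\|$ is therefore $\Omega(\Lambda)$ for $j\in\mathcal J_t$ and $\mathcal O(1)$ otherwise. If the earlier selections in the period were the prescribed ones, the buffer is $\mathcal O(1)$. The same estimates then hold for $\|u_j^\top G_t\|$, so the Gaussian scores select $\mathcal J_t$ with probability $1-o(1)$. A union bound over the period completes the proof. ∎

## VI. Convergence Analysis

We now state the main results for the update (3). Their proofs are in Appendix A. In Theorems 1 and 2, $L$, $N$ and $\epsilon$ are arbitrary, and $n$ is sufficiently large.

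> **Theorem 1 (Divergence with exact gradients).** Let $\tau\ge3$ and $1\le r\le m-1$. GreedyLore with Adam has a divergent instance with exact gradients whenever
> $$m^{1/4}\min\{1,(1-\beta_2)\tau\}\ge\frac{100}{(1-\beta_1)^2}.$$
> For $(\beta_1,\beta_2,\tau)=(0.9,0.95,200)$, it has one for every $m\ge64$.

> **Theorem 2 (Divergence above the threshold).** There is a constant $C$, depending only on $\beta_1$, with the following property. Let $m\ge C$, $\tau\ge3$, $3\le r\le m-2$ and $1-\beta_2\ge C\,\theta_\star(m,\tau)$. For every $\rho>0$, GreedyLore with Adam has a divergent instance of accuracy $\rho$.

> **Theorem 3 (Convergence below the threshold).** Let Assumptions 1 and 2 hold with $\rho\le1/2$. Let the $\Pi_t$ be any orthogonal projections, possibly chosen adaptively, with $\Pi_t=I$ for $\tau\mid t$. Suppose that either
>
> (i) $1-\beta_2\le10^{-6}\,\theta_\star(m,\tau)$, or
>
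> (ii) every $\Pi_t$ is diagonal.
>
> There is $\gamma_{\max}>0$, depending only on $L,B,\epsilon,\beta_1,\beta_2,\tau$, such that every run with constant learning rate $\gamma\le\gamma_{\max}$ satisfies
> $$\frac1{T+1}\sum_{t=0}^T\|\nabla f(X_t)\|^2\le\frac{20(2\tau B+\epsilon)\Delta_0}{\gamma\,(T+1)}\qquad\text{for all }T.$$

**Remark 1.** The instances of Theorem 1 are smooth, noise-free and have bounded gradients. Their adaptive step sizes lie in $[1/(\tau B+\epsilon),1/\epsilon]$. They thus meet the hypotheses of [1, Theorem 2], whose conclusion is therefore false for the coordinatewise update (3). This does not contradict convergence of the normalized variant analyzed in that paper's appendix. The period $\tau=200$ is the one used for LLaMA pre-training in [1], and $(0.9,0.95)$ is the Adam setting of [17].

**Remark 2.** Theorems 2 and 3 locate the threshold up to constants, with no logarithmic loss. It has the same order for all $\rho\in(0,1/2]$ and all ranks $3\le r\le m-2$. In particular, a contraction factor $r/m$ close to one does not relax the condition on $\beta_2$.

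**Remark 3.** Case (ii) includes uncompressed Adam, and also GreedyLore with $U$ fixed to $I$. With small constant learning rates, both converge on our hard instances whenever $\rho\le1/2$. The failure therefore requires a basis that is rotated relative to Adam's coordinates.

**Remark 4.** Theorems 1 and 2 also hold with Adam's bias correction, which changes $D_t$ by $o(1)$ in Proposition 1. The oracle of Theorem 2 can be made unbiased by multiplying each $Z_t$ by an independent random sign. Its distribution still depends on $t$.

## VII. Conclusion

The Adam-type guarantee of GreedyLore does not carry over to coordinatewise Adam without a condition on $\beta_2$, even for exact gradients. Under small relative errors and for $\tau\le m$, a second-moment memory $1/(1-\beta_2)$ of order $\sqrt{m\tau^3}$ is both necessary and sufficient.

These are worst-case results in exact arithmetic. The constants are not optimized, and the instances need many columns, with the number growing as $\rho\to0$. For exactly $\rho=0$, we have only placed the threshold between the orders $\theta_\star$ and $1/(\tau m^{1/4})$. Closing this gap remains open.

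## Appendix A. Proofs for the Main Theorems

The upper bound rests on a lemma about a single column with a constant true gradient. It is proved in Appendix B.

> **Lemma 4.** Let $g\in\mathbb R^m$ with $\|g\|\le B$. Feed vectors $y_t$ with $|y_t-g|\le|g|/2$ to (2) and (3), using projections as in Theorem 3 under (i) or (ii). Put $\mu=1/(5(2\tau B+\epsilon))$. There is a multiple $W$ of $\tau$, depending only on $B,\epsilon,\beta_1,\beta_2,\tau$, such that for every multiple $t_0\ge0$ of $\tau$,
> $$\sum_{t=t_0+1}^{t_0+W}\langle g,D_t\rangle\ge\mu W\|g\|^2.$$

**Proof of Theorem 1.** By Lemma 2, the hypothesis gives $mb^4\ge256$. For $0<b<1$, we have $(4-b)(4-3b)\le16-13b$ and $(16-13b)^2+b^4<256$. So the condition of Proposition 2 holds. In the numerical case, $b>0.82$ gives $(4-b)(4-3b)/b^2<7.3<\sqrt{63}$. In both cases, apply Propositions 2 and 1. ∎

**Proof of Theorem 2.** If $h>c_1$, Theorem 1 applies once $m$ exceeds a constant depending on $\beta_1$. If $h\le c_1$, then $\Phi\ge C$ by (1). For $C>13824/c_1^2$, apply Propositions 3, 4 and 1. ∎

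**Proof of Theorem 3.** Here $C$ denotes constants depending only on $B,\epsilon,\beta_1,\beta_2,\tau$. Assume $L\gamma\le1$, and let $T$ be a positive multiple of $W$. Write
$$\nabla_t=\nabla f(X_t),\qquad S=\sum_{t=0}^T\|\nabla_t\|^2,\qquad H_t=(1+\Xi_t)\odot\nabla_t,\quad|\Xi_t|\le\tfrac12.$$
Comparing with the zero input in Lemma 1 gives $\sum_{t\le T}\|D_t\|^2\le CS$.

For each $k$, consider an auxiliary run from time $0$ with inputs $(1+\Xi_t)\odot\nabla_{kW}$ and the realized projections $\Pi_t$. For $kW<t\le(k+1)W$, let $\tilde D_t$ be its direction, and put $\tilde\nabla_t=\nabla_{kW}$. Applying Lemma 4 to each column gives
$$\sum_{t=1}^T\langle\tilde\nabla_t,\tilde D_t\rangle\ge\mu\sum_{t=1}^T\|\tilde\nabla_t\|^2.\tag{6}$$

For fixed projections, (2) is linear, so Lemma 1(a) applies to the difference of two runs. With $\bar\beta=\max\{\beta_2,1/2\}$, Lemma 1(b) then yields
$$\|D_t-\tilde D_t\|^2+\|\nabla_t-\tilde\nabla_t\|^2\le C\sum_{j=0}^t\bar\beta^j\|\nabla_{t-j}-\tilde\nabla_t\|^2.$$
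By smoothness and Cauchy–Schwarz,
$$\|\nabla_{t-j}-\tilde\nabla_t\|^2\le(L\gamma)^2(j+W)\sum_{s=\max\{0,\,t-j-W\}}^{t-1}\|D_s\|^2.$$
Since $\sum_j\bar\beta^j(j+W)^2<\infty$, summing over $t$ gives
$$\sum_{t=1}^T\big(\|D_t-\tilde D_t\|^2+\|\nabla_t-\tilde\nabla_t\|^2\big)\le C(L\gamma)^2S.$$
By Cauchy–Schwarz, removing the tildes in (6) costs at most $CL\gamma S$. Moreover, $\langle\nabla_0,D_0\rangle\ge0$ and $\|\nabla_0\|^2\le\|\nabla_1\|^2+CL\gamma S$. Hence
$$\sum_{t=0}^T\langle\nabla_t,D_t\rangle\ge(\mu/2-CL\gamma)S.$$
Smoothness now gives
$$\Delta_0\ge\gamma\sum_{t=0}^T\langle\nabla_t,D_t\rangle-\frac{L\gamma^2}2\sum_{t=0}^T\|D_t\|^2\ge\gamma(\mu/2-CL\gamma)S.$$
For $L\gamma\le\min\{1,\mu/(4C)\}$, we obtain $S\le4\Delta_0/(\gamma\mu)$. Since $S$ is nondecreasing in $T$, this bound holds for every $T$. ∎

## Appendix B. Missing Proofs

**Proof of Lemma 2.** Clearly $b<1$. The sequence $\pi_t$ is nonincreasing with sum one, and $\varphi_t$ is nondecreasing. Also, $\pi_0-\pi_t\ge(1-\beta_1)^2$ for $t\ge1$. Therefore
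$$b\sum_t\varphi_t=\sum_{s<t}(\pi_s-\pi_t)(\varphi_t-\varphi_s)\ge(1-\beta_1)^2\sum_t(\varphi_t-\varphi_0).$$
Since $\kappa_0\ge1/\tau$, we have $\tau(\tau-2)\kappa_0\ge1$, and so $(\varphi_0/\varphi_t)^2\le1-(1-\beta_2^t)/2$. Using $1-\beta_2^t\ge(t/\tau)(1-e^{-h})$, we get
$$\frac{\varphi_t}{\varphi_0}\ge1+\frac{1-\beta_2^t}4\ge1+\frac{t}{8\tau}\min\{1,h\}.$$
The average of $t/\tau$ is at least $1/3$. Thus $\sum_t\varphi_t\ge\tau\varphi_0(1+\min\{1,h\}/24)$, and the first claim follows.

In the numerical case, $\tau(\tau-2)\kappa_t$ lies between $1980\cdot0.95^t$ and $1981\cdot0.95^t$. It is below one for $t\ge150$, so $\sum_t\varphi_t>50/\sqrt2>35$. On the other hand,
$$\tau\sum_t\pi_t\varphi_t\le\frac{20}{(1-0.9^{200})\sqrt{1980}\,(1-0.9/\sqrt{0.95})}<6.$$
Hence $b>1-6/35>0.82$. ∎

**Proof of Lemma 3.** First consider the periodic moments for the input $s_t$. Since $\sum_{t=1}^Ps_t^2=\lambda\tau\alpha^2$ and $\theta P\ge1$,
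$$V_t\le\frac{2\theta\tau\alpha^2}{1-e^{-1}}\le4\epsilon^2\le\frac{\alpha^2}2.$$
Thus $V_t-V_{t-1}=\theta(s_t^2-V_{t-1})\ge\theta\alpha^2/2$ for $1\le t\le\tau$.

Let $t_1=\lceil\ell/2\rceil$. We have $\ell+1\le\tau$ and $\ell+1-t_1\ge\tau/4$, so $V_{\ell+1}-V_{t_1}\ge\epsilon^2/8$. On $(0,4\epsilon^2]$, the derivative of $V\mapsto1/(\sqrt V+\epsilon)$ is at most $-1/(36\epsilon^3)$. Hence
$$\Gamma_{t_1}-\Gamma_{\ell+1}\ge\frac1{288\epsilon}.$$

Let $z_t=\sum_{i=1}^ts_i\ge0$, extended periodically, and let $\bar z_t=(1-\beta_1)\sum_{j\ge0}\beta_1^jz_{t-j}$. Then $M_t=\bar z_t-\bar z_{t-1}$ and $\sum_{t=1}^P\bar z_t\le\alpha\tau^2$. For $t_1\le t\le\ell$, we also have $\bar z_t\ge(1-\beta_1)\alpha\tau/4$. By (4), $\Gamma_t-\Gamma_{t+1}+\theta/\epsilon\ge0$ for every $t$. Summation by parts gives
$$\begin{aligned}\sum_{t=1}^PM_t\Gamma_t&=\sum_{t=1}^P\bar z_t\Big(\Gamma_t-\Gamma_{t+1}+\frac\theta\epsilon\Big)-\frac\theta\epsilon\sum_{t=1}^P\bar z_t\\&\ge\Big(\frac{1-\beta_1}{1152}-h\Big)\frac{\alpha\tau}\epsilon\ \ge\ \frac{c_1\tau}{\sqrt h}.\end{aligned}$$

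Subtracting $\eta$ from the input changes each of $M_t$ and $\sqrt{V_t}$ by at most $\eta$. It therefore changes the direction by at most $\eta/\epsilon+\eta|M_t|/\epsilon^2$. We have $P\le2\tau/h$ and $\sum_t|M_t|\le\sum_t|s_t|\le2\alpha\tau$. So the total change over a cycle is at most $4\eta\tau/(\epsilon h)=c_1\tau/(2\sqrt h)$. ∎

**Proof of Lemma 4.** Let $x_t$ and $e_t$ be the compressed vector and the buffer. Unless a range is given, sums over $t$ run over the window $(t_0,t_0+W]$, and sums over $k$ run over its $W/\tau$ periods. The constants $C$ depend only on $\epsilon,\beta_1,\beta_2,\tau$.

Lemma 1(a) gives
$$\|e_t\|\le\tfrac32\tau\|g\|,\qquad\sum_{t\in I_k}\|x_t\|^2\le\tfrac94\tau^2\|g\|^2.\tag{7}$$
Expand $M_t=(1-\beta_1)\sum_j\beta_1^jx_{t-j}$, with $x_t=0$ for $t<0$. Shifting the window by $j$ changes at most $2j$ terms, each of size at most $C\|g\|^2$. Therefore
$$\sum_t\langle g,D_t\rangle\ge(1-\beta_1)\sum_{j\ge0}\beta_1^jF_j-C\|g\|^2,\qquad F_j:=\sum_t\langle g,\Gamma_{t+j}\odot x_t\rangle.\tag{8}$$

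*Case (ii).* Each entry of $x_t$ is a sum of past inputs in the same coordinate, so $g\odot x_t\ge0$. By (7), $\Gamma_t\ge5\mu$. Since $\sum_tx_t=\sum_ty_t$, we get $F_j\ge\frac52\mu W\|g\|^2$. For large $W$, the claim follows from (8).

*Case (i).* Here $\Phi\le10^{-6}$ by (1), and $h\le10^{-6}$ because $\tau\theta_\star\le1$. By (7) and $1-\beta_2^\tau\ge h/(1+h)$,
$$V_t\le\tfrac94\theta\tau^2\|g\|^2\Big(1+\frac1{1-\beta_2^\tau}\Big)\le\nu^2,\qquad\nu:=2\sqrt\tau\,\|g\|.$$
Thus $\underline\Gamma:=1/(\nu+\epsilon)\le\Gamma_t\le1/\epsilon$. In Steps 1–3, we fix $j$ and a coordinate $i$. We drop the index $i$ from everything except $g_i$.

*Step 1: variation of the step size.* Put
$$\Gamma'_t=\Gamma_{t+j},\qquad A_k=\Gamma'_{k\tau},\qquad\chi_k=1-\frac{A_{k+1}}{A_k}+5h.$$
By (4), $\Gamma_t'\le(1+h)\Gamma_s'$ whenever $k\tau\le s\le t\le(k+1)\tau$. In particular, $0\le\chi_k\le2$.

On this interval, the positive increments of $\Gamma'$ sum to at most $2hA_k$. Those of $\sqrt{\Gamma'}$ sum to at most $2h\sqrt{A_k}$. Since $1-\sqrt u\le1-u+h$ for $0\le u\le1+h$, the total variations on the interval satisfy
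$$\mathrm{TV}(\Gamma')\le A_k\chi_k,\qquad\mathrm{TV}(\sqrt{\Gamma'})\le\sqrt{A_k}\,\chi_k.\tag{9}$$
Telescoping, and using $1-u\le\log(1/u)$, we also get
$$\sum_kA_k\chi_k\le\frac1\epsilon+5h\sum_kA_k,\qquad\sum_k\chi_k\le\log\Big(1+\frac\nu\epsilon\Big)+\frac{5hW}\tau\le\frac{6hW}\tau.\tag{10}$$
The last inequality holds for large $W$, because $\nu\le2\sqrt\tau B$.

*Step 2: a large buffer forces a large second moment.* For $t\in I_k$, let
$$\mathcal E_k^2=\sum_{s\in I_k}e_s^2,\qquad\mathcal X_t^2=\sum_{s\in I_k,\,s\le t}x_s^2,\qquad\bar e_t=\max_{s\in I_k,\,s\le t}|e_s|.$$
As in the proof of Agmon's inequality, write $e_t^2=\sum_{s\in I_k,s\le t}(y_s-x_s)(e_s+e_{s-1})$. This gives $\bar e_t^2\le3\tau|g_i|\bar e_t+2\mathcal E_k\mathcal X_t$, and hence
$$|e_t|\le3\tau|g_i|+\sqrt{2\mathcal E_k\mathcal X_t}.\tag{11}$$
Next, $V_{t+j}\ge\theta\beta_2^{j+\tau}\mathcal X_t^2\ge\theta\beta_2^j\mathcal X_t^2/2$, and $\sqrt{V_{t+j}}\,\Gamma_t'\le\nu\underline\Gamma$. So
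$$\mathcal X_t\Gamma_t'\le\sqrt2R_j,\qquad R_j:=\beta_2^{-j/2}\theta^{-1/2}\nu\underline\Gamma.\tag{12}$$

*Step 3: the bias in one coordinate.* The buffer vanishes at times $k\tau$ and $(k+1)\tau$. Therefore
$$\sum_{t\in I_k}\Gamma_t'(x_t-y_t)=\sum_{t=k\tau+1}^{(k+1)\tau-1}e_t(\Gamma'_{t+1}-\Gamma'_t).$$
We have $|\Gamma'_{t+1}-\Gamma'_t|\le3\sqrt{\Gamma_t'}\,\big|\sqrt{\Gamma'_{t+1}}-\sqrt{\Gamma'_t}\big|$. Combining this with (9), (11) and (12), and then applying Young's inequality, gives
$$\begin{aligned}\Big|g_i\sum_{t\in I_k}\Gamma_t'(x_t-y_t)\Big|&\le3\tau g_i^2A_k\chi_k+\chi_k\sqrt{26\,g_i^2A_kR_j\mathcal E_k}\\&\le\Big(3\tau+\frac1{100\theta}\Big)g_i^2A_k\chi_k+650\,\theta R_j\chi_k\mathcal E_k.\end{aligned}$$
The uncompressed term satisfies $g_i\sum_{t\in I_k}\Gamma'_ty_t\ge\tau g_i^2A_{k+1}/(2+2h)$. Now sum over $k$, using (10) and $\sum_kA_{k+1}\ge\sum_kA_k-1/\epsilon$. The coefficient of $\tau g_i^2\sum_kA_k$ is
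$$\frac1{2+2h}-15h-\frac1{20}\ge\frac14.$$
Since $\tau\sum_kA_k\ge W\underline\Gamma$, we obtain
$$g_i\sum_t\Gamma_t'x_t\ge\tfrac14W\underline\Gamma g_i^2-Cg_i^2-650\,\theta R_j\sum_k\chi_k\mathcal E_k.\tag{13}$$

*Step 4: summing over coordinates.* Restore the index $i$. By (7), $\sum_i\mathcal E_{k,i}^2\le\frac94\tau^3\|g\|^2$ for each $k$. By (10), $\sum_{k,i}\chi_{k,i}\le6hmW/\tau$.

We may either bound each $\mathcal E_{k,i}$ by $\frac32\tau^{3/2}\|g\|$, or use Cauchy–Schwarz with $\chi_{k,i}^2\le2\chi_{k,i}$. Taking the better of the two bounds gives
$$\sum_{k,i}\chi_{k,i}\mathcal E_{k,i}\le9W\sqrt\tau\,\|g\|\min\{hm,\sqrt{hm}\}.$$
Summing (13) over $i$ therefore yields
$$F_j\ge\big(\tfrac14-11700\,\beta_2^{-j/2}\Phi\big)W\underline\Gamma\|g\|^2-C\|g\|^2.$$
Since $\beta_1\le\beta_2$, we have $(1-\beta_1)\sum_j\beta_1^j\beta_2^{-j/2}\le2$. Also, $23400\,\Phi<1/40$ and $\underline\Gamma\ge5\mu$. Substituting into (8) gives
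$$\sum_t\langle g,D_t\rangle\ge\big(\tfrac98\mu W-C\big)\|g\|^2.$$
Taking $W\ge8C/\mu$ completes the proof. ∎
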